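# Can a Truncated Diffusion Sampler Work Patch by Patch? Matching Bounds on the Cost of Seams

Claude

*Autonomous unpublished manuscript*

## Abstract

An image sampler can save work by generating only the leading principal components of each patch, jointly over the image, and replacing the rest by noise. Does the truncation error of one patch then control that of the image? We answer this for stationary Gaussian (Matérn) images in $D$ dimensions whose patch eigenvalues decay like $i^{-\beta}$, $\beta>1$. Up to constants, the squared total-variation error is the known per-patch term plus a seam term, for which we prove matching bounds. The seam term decays more slowly exactly when $\beta>1+1/D$, which is $\beta>3/2$ for planar images. Matching the variances of the noise removes the per-patch term, whereas the seam term survives every fill that is independent of the retained coefficients. The remedy is a different basis. Polynomials are order-optimal under white noise. Under variance-adjusted noise, the principal components of *blurred* patches need polynomially fewer directions than those of the patches themselves, for every $\beta>1$.

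## 1 Introduction

Running a diffusion model on a few spectral coordinates is cheaper than running it on all pixels (Jing et al., 2022). Karimian, Mohades and Lederer (2026) determined what this costs for Gaussian data observed through noise of level $\eta$. If the sampler keeps $K$ principal components and outputs pure noise in the others, its error has the order of the Euclidean norm of the discarded Wiener gains. Under a power law with exponent $\beta$, accuracy $\varepsilon$ then takes $K\asymp(\eta^2\varepsilon)^{-2/(2\beta-1)}$ directions.

Their data vector is an image patch. They state that the results carry over to whole images when the retained coefficients of all patches are generated jointly, and they record a cross-patch error only for independent generation (their Appendix B.4). However, the patch basis does not diagonalise the covariance of the image. A discarded coefficient is independent of the retained coefficients of its own patch, but not of those next door.

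This raises the question we study: what do the seams between patches cost when the retained coefficients are generated perfectly, and are the patch principal components still the right directions to keep?

**Contributions.**

- **The cost of truncation in any basis.** With white noise in the discarded directions, the error is governed by the discarded energy of the *denoised* image (Theorem 1).
- **The cost of seams.** For patch principal components we determine the error up to constants, jointly in the resolution, the image size and $K$. It contains a term that no independent fill removes (Theorem 2).
- **Better directions.** Legendre polynomials are order-optimal under white fill. With adjusted variances, principal components of blurred patches improve on the single-patch exponent $2/(2\beta-1)$ (Theorem 3, Corollary 1).

**Related work.** Like Karimian et al. (2026), we use the Gaussian total-variation bound of Devroye et al. (2018). Our upper bound in Theorem 1 is the log-Sobolev argument of Zahm et al. (2022). Blocking artifacts are classical in transform coding (Malvar and Staelin, 1989) and are reported for patchwise principal-component decoders by Dhingra et al. (2026). Gastpar et al. (2006) showed that marginal principal components can be suboptimal for mean-square reconstruction of correlated blocks. We know of no earlier rate for the effect of seams on the generated law.

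The mechanism is a boundary layer in the patch eigenfunctions. Chigansky and Kleptsyna (2018) computed such layers for fractional Brownian motion on an interval. Boundaries are also known to limit superconvergence in kernel approximation (Johnson, 1998; Schaback, 2018), and Karvonen et al. (2025) observe saturation at half an extra derivative numerically for Matérn kernels. We need two-sided estimates that are uniform in the noise level. For these we adapt the difference-quotient method of Savaré (1998) and the dilation argument of Rellich (1940).

**Organisation.** Section 2 fixes the model, Section 3 gives the sharp bounds, Section 4 treats other bases, and Section 5 discusses the consequences. All proofs are in the appendix.

## 2 Problem Setup and Patchwise Sampler

### 2.1 Data model

Fix $D\ge1$ and $\beta>1$, and put $\alpha=D\beta$. Constants in $\lesssim$ and $\asymp$ depend only on $D$ and $\beta$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and absorb the factor $(2\pi)^{-D}$ into $d\xi$.

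Let $X$ be the centered stationary Gaussian field on $\mathbb R^D$ with spectral density
$$\rho(\xi)=\langle\xi\rangle^{-\alpha}.$$
Its covariance operator $C$ is the Fourier multiplier by $\rho$. The reference patch is $Q=[-\frac12,\frac12]^D$. The image domain $\Omega$ is a cube tiled by $N=n^D$ translates $Q_j$ of $Q$, with $n\ge3$. Functions on a patch are extended by zero.

The patch covariance $T=1_QC1_Q$ has an orthonormal eigenbasis $(v_i)$, the *patch principal components*. Its decreasing eigenvalues satisfy
$$0<\sigma_i^2\le1,\qquad \sigma_i^2\asymp i^{-\beta}$$
(Widom, 1963; see also Karvonen et al., 2025, eq. (8)). Each patch thus obeys the power-law assumption of Karimian et al., with unbounded ambient dimension.

The target $q^\eta$ is the law on $\Omega$ of $Y=X+\eta W$, where $W$ is independent white noise. We set
$$k=\eta^{-2/\beta},\qquad x_i=\sigma_i^2/\eta^2\asymp(k/i)^\beta .$$
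The number of directions per patch above the noise level is of order $k$.

### 2.2 Truncated samplers

Let $(u_i)$ be an orthonormal basis of $L^2(Q)$ and $u_{ji}$ its translate to $Q_j$. In $L^2(\Omega)$, let $P$ project onto the $u_{ji}$ with $i\le K$, and $P_\perp$ onto the others.

**Definition 1 (Patchwise truncated samplers).** A sampler is a product law $p\otimes\nu$. Here $p$ is any joint law of the $NK$ retained coefficients, and the *fill* $\nu$ is a law of the discarded ones. The fill is *diagonal* if it makes them independent with laws $\mathcal N(0,\eta^2+\theta_i)$, $\theta_i\ge0$. It is *white* if moreover all $\theta_i=0$. We write
$$\mathcal E_{\rm white}\ \ge\ \mathcal E_{\rm diag}\ \ge\ \mathcal E_{\rm any}$$
for the infimum of $\mathrm{TV}(p\otimes\nu,q^\eta)$ over all $p$ and over white, diagonal or arbitrary fills.

White fill is the construction of Karimian et al. Our lower bounds hold however the retained coefficients are produced. Our upper bounds use the exact law $q_P$ of $PY$, and an imperfect diffusion sampler adds at most $\mathrm{TV}(p,q_P)$.

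## 3 Sharp Bounds on Patchwise Truncation

### 3.1 The cost of truncation in any basis

Let $m_\Omega$ be the conditional mean of $X$ given $Y$ on $\Omega$.

**Theorem 1 (Cost of white fill).** *For every basis and every $K$, with $\Gamma^2=\eta^{-2}\,\mathbb E\|P_\perp m_\Omega\|^2$,*
$$\tfrac1{400}\min\{1,\Gamma\}\ \le\ \mathcal E_{\rm white}\ \le\ \min\{1,\Gamma/2\}.$$

The basis minimising $\Gamma$ consists of the principal components of patches cut from the denoised image. For an isolated patch, denoising leaves the principal components unchanged. In an image it changes them, because the denoiser looks across the seams.

### 3.2 The cost of seams

From now on $k\ge c_0$ and $K\ge c_0k$, for a sufficiently large constant $c_0=c_0(D,\beta)$. Define the *bulk* and *seam* terms
$$B_K=K\Big(\frac kK\Big)^{2\beta},\qquad S_K=k\Big(\frac kK\Big)^{\beta}K^{-1/D}.$$
The bulk term $B_K\asymp\sum_{i>K}x_i^2$ is the squared Wiener-gain tail of one patch.

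**Theorem 2 (Cost of seams).** *For the patch principal components:*

*(a)* $\ \mathcal E_{\rm white}^2\asymp\min\{1,\,N(B_K+S_K)\}$.

*(b)* $\ \mathcal E_{\rm any}^2\asymp\mathcal E_{\rm diag}^2\asymp\min\{1,\,NS_K\}$, *and the diagonal fill $\theta_i=\sigma_i^2$ attains this order.*

The bulk term is quadratic in the small ratio $x_K$, while the seam term is linear in it. The seam term pairs weak directions of one patch with strong directions of its neighbours, and the factor $K^{-1/D}$ is the width of the boundary layer.

The theorem has two consequences. First,
$$S_K/B_K=k^{1-\beta}K^{\beta-1-1/D},$$
so the single-patch rate extends to images if and only if $\beta\le1+1/D$. Second, the seam term is the irreducible one. With $\theta_i=\sigma_i^2$ every patch has exactly the right law, yet the image does not. Drawing the discarded coefficients from their true joint law does no better in order.

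The main step measures how far the discarded components are from being eigenfunctions of the full covariance $C$. Put
$$\ell_i(\tau)=\int\frac{(\rho-\sigma_i^2)^2}{\rho+\tau}\,|\hat v_i|^2\,d\xi,\qquad L(\lambda,\tau)=\sum_{\sigma_i^2\le\lambda}\ell_i(\tau).$$

**Proposition 1 (Spectral leakage).** *For $0<\lambda\le\tau\le1$,*
$$L(\lambda,\tau)\lesssim\tau^{-1/\beta}\lambda^{1+1/\alpha}.$$
*The reverse inequality holds when $\tau$ and $\lambda/\tau$ are below a positive constant depending only on $D,\beta$.*

## 4 Beyond Patch Principal Components

### 4.1 Two better bases

The term $S_K$ comes from the choice of basis and can be avoided without overlapping the patches. We call the eigenfunctions of $1_QC^21_Q$, ordered by decreasing eigenvalue, the *blurred principal components*. They are the patch principal components of $C^{1/2}X$ and do not depend on $\eta$.

**Theorem 3 (Better directions).**

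*(a) Every basis has $\mathcal E_{\rm white}^2\gtrsim\min\{1,NB_K\}$. Products of Legendre polynomials, ordered by total degree, attain this order.*

*(b) The blurred principal components have $\mathcal E_{\rm diag}^2\lesssim NB_KK^{-1/D}=NS_K\,(k/K)^{\beta-1}$.*

### 4.2 How many directions must be kept

**Corollary 1 (Number of retained directions).** *Let $k\ge c_0$ and $0<\varepsilon\le\varepsilon_0(D,\beta)$, and put*
$$K_{\rm bulk}=k\Big(\frac{Nk}{\varepsilon^2}\Big)^{\frac1{2\beta-1}},\quad K_{\rm seam}=k\Big(\frac{Nk^{1-1/D}}{\varepsilon^2}\Big)^{\frac1{\beta+1/D}},\quad K_{\rm blur}=k\Big(\frac{Nk^{1-1/D}}{\varepsilon^2}\Big)^{\frac1{2\beta-1+1/D}}.$$
*The least number of directions per patch giving error at most $\varepsilon$ is:*

| | white fill | diagonal fill |
|---|---|---|
| patch principal components | $\Theta(\max\{K_{\rm bulk},K_{\rm seam}\})$ | $\Theta(K_{\rm seam})$ |
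| best patch basis | $\Theta(K_{\rm bulk})$ | $O(K_{\rm blur})$ |

Patch principal components therefore lose a power of $N/\varepsilon^2$ under white fill when $\beta>1+1/D$. Under diagonal fill they lose one for every $\beta>1$. The loss appears at fixed accuracy as the image grows.

## 5 Discussion and Conclusion

Generating patches jointly restores the dependence among retained coefficients. It does not restore their dependence on the discarded coefficients of neighbouring patches, and this can decide how many directions are needed.

**What this means in practice.**

- *Match the variances of the fill.* This is nearly free and removes the bulk term.
- *Denoise or blur the image before computing the patch basis.* Raw patches give directions that leak across seams.
- *Evaluate across patch boundaries.* Every patch can have the correct law while the image is far from its target.

**Scope and limitations.** The model is Gaussian and continuous, and we do not track constants. The threshold $3/2$ lies inside the range $1.24$–$1.85$ of exponents that Karimian et al. fit to image patches. Under white fill, however, seams dominate only once $K^{\beta-1-1/D}\gtrsim k^{\beta-1}$, which small patches may not reach. We report no experiments. Fills that depend on the retained coefficients are outside Definition 1.

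**Further directions.** Three entries of the table are sharp, and the fourth is only an upper bound. The best joint choice of patch basis and diagonal fill remains open.

# Appendix

**Organisation of the appendix.** Appendix A collects standard facts. Appendices B and C prove the results of Sections 3 and 4. They use Proposition 1 and Lemmas 1–3, which are proved in Appendix D from Appendix A alone.

## A Details of the Setup

**Notation.** Put $a=\alpha/2$, $e_\xi(x)=e^{i\xi\cdot x}$ and $\|f\|_s^2=\int\langle\xi\rangle^{2s}|\hat f|^2d\xi$. A set as a subscript denotes the $L^2$ norm on that set. Let $\Pi_\lambda$ project onto the $v_i$ with $\sigma_i^2\le\lambda$. Peetre's inequality $\langle\xi+\zeta\rangle^s\lesssim\langle\xi\rangle^s\langle\zeta\rangle^{|s|}$ gives
$$\|\chi e_\xi\|_s\lesssim\langle\xi\rangle^s \tag{1}$$
for a fixed smooth compactly supported $\chi$ and fixed real $s$.

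**Gaussian comparison.** Devroye et al. (2018, Theorem 1.1) prove, for positive definite matrices,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\big\}. \tag{2}$$
Our laws are laws of coefficient sequences, so total variation is the limit of its finite-dimensional values. The operator $C_\Omega=1_\Omega C1_\Omega$ is trace class, so the traces and Frobenius norms below are such limits too. We may therefore compute as with matrices.

**Eigenfunction bounds.** The restriction space $H^a(Q)$ is the reproducing kernel Hilbert space of $T$, with squared norm $\sum_i|\langle f,v_i\rangle|^2/\sigma_i^2$. As $a>D/2$, expansions of its elements converge uniformly on $Q$. We use the standard inequalities
$$\|f\|_{\partial Q}^2\lesssim\|f\|_Q^{2-1/a}\|f\|_{H^a(Q)}^{1/a},\qquad \sup_Q|f|^2\lesssim\|f\|_Q^{2-D/a}\|f\|_{H^a(Q)}^{D/a}.$$
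For $f$ in the span of the $v_i$ with $\sigma_i^2>\mu/2$, the first gives
$$\|f\|_{\partial Q}^2\lesssim\mu^{-1/\alpha}\|f\|_Q^2. \tag{3}$$
The second gives $\sum_{\sigma_i^2>\mu/2}v_i(x)^2\lesssim\mu^{-1/\beta}$. Summing over dyadic $\mu$,
$$\sup_{x\in Q}\ \sum_i\min\{\lambda,\sigma_i^2\}^2\,v_i(x)^2\lesssim\lambda^{2-1/\beta}. \tag{4}$$

**Ridge residuals.** Let $R_\lambda=\lambda(T+\lambda)^{-1}$, so that $\|\Pi_\lambda h\|\le2\|R_\lambda h\|$. Put $r=R_\lambda h$ and $U=\lambda^{-1}Cr$. Then $h-U=r$ on $Q$, and $\langle U,V\rangle_a=\lambda^{-1}\langle r,V\rangle$ for all $V\in H^a(\mathbb R^D)$. Hence the functional $\mathcal J(V)=\|V\|_a^2+\lambda^{-1}\|h-V\|_Q^2$ satisfies
$$\mathcal J(U)=\langle h,(T+\lambda)^{-1}h\rangle,\qquad \mathcal J(V)-\mathcal J(U)=\|V-U\|_a^2+\lambda^{-1}\|V-U\|_Q^2. \tag{5}$$

**Denoisers.** Write $\tau=\eta^2$, $g=\rho/(\rho+\tau)$ and $w=\rho g$. Since $\alpha>D$,
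$$\int g\,d\xi\lesssim\tau^{-1/\beta}=k .$$
Let $m$ and $m_Q$ be the conditional means of $X$ given $Y$ on $\mathbb R^D$ and on $Q$. The field $m$ is $Y$ filtered by $g$, and has spectral density $w$. The coefficients $\langle m_Q,v_i\rangle$ are independent with variances $w_i=\sigma_i^4/(\sigma_i^2+\tau)$.

On $Q$, the difference $Z=m-m_Q$ is independent of $m_Q$. Under the probability measure $|\hat v_i|^2d\xi$, the mean of $\rho$ is $\sigma_i^2$. Subtracting from $s^2/(s+\tau)$ its tangent at $s=\sigma_i^2$ therefore gives
$$\mathbb E\langle Z,v_i\rangle^2=\int w|\hat v_i|^2d\xi-w_i=\Big(\frac{\tau}{\sigma_i^2+\tau}\Big)^2\ell_i(\tau). \tag{6}$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

*Upper bound.* We treat any diagonal fill. Let $\Theta u_{ji}=\theta_iu_{ji}$ for $i>K$, and $\Theta P=0$. Put $\Sigma=C_\Omega+\eta^2$, and let $H=\eta^2+\Theta$ on the range of $P_\perp$.

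Consider the conditional law of $P_\perp Y$ given $PY$. Its log-density relative to $\mathcal N(0,H)$ has gradient
$$H^{-1}P_\perp Y-P_\perp\Sigma^{-1}Y=H^{-1}P_\perp(C_\Omega-\Theta)\Sigma^{-1}Y.$$
The Gaussian log-Sobolev inequality, $H\succeq\eta^2$ and Pinsker's inequality give
$$\mathrm{TV}\big(q_P\otimes\mathcal N(0,H),q^\eta\big)^2\le\frac1{4\eta^2}\big\|\Sigma^{-1/2}(C_\Omega-\Theta)P_\perp\big\|_F^2 .$$
For $\Theta=0$ the right side is $\Gamma^2/4$, because $m_\Omega=C_\Omega\Sigma^{-1}Y$.

For later use, take $f=(C-\theta_i)u_{ji}$. Then $\langle 1_\Omega f,\Sigma^{-1}1_\Omega f\rangle$ is the supremum of $2\langle y,f\rangle-\langle y,(C+\eta^2)y\rangle$ over $y\in L^2(\Omega)$. Allowing all $y\in L^2(\mathbb R^D)$ yields
$$\mathrm{TV}^2\le\frac N{4\eta^2}\sum_{i>K}\int\frac{(\rho-\theta_i)^2}{\rho+\eta^2}\,|\hat u_i|^2d\xi. \tag{7}$$

*Lower bound.* With white fill $\nu$, the law $q_P\otimes\nu$ has covariance $\Sigma_0=PC_\Omega P+\eta^2$. Put $\Delta=\Sigma^{-1/2}(\Sigma-\Sigma_0)\Sigma^{-1/2}$. Since $(\Sigma-\Sigma_0)P_\perp=C_\Omega P_\perp$,
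$$\Gamma=\eta^{-1}\|\Delta\Sigma^{1/2}P_\perp\|_F .$$
If $\|\Delta\|_F\le\frac12$, then $\Sigma\preceq2\Sigma_0$, so $\|\Sigma^{1/2}P_\perp\|^2\le2\eta^2$ and $\Gamma\le\sqrt2\|\Delta\|_F$. In every case, therefore, (2) gives $\mathrm{TV}(q_P\otimes\nu,q^\eta)\ge\min\{1,\Gamma\}/200$.

For any $p$, passing to marginals gives $\mathrm{TV}(p,q_P)\le\mathrm{TV}(p\otimes\nu,q^\eta)$. Hence $\mathrm{TV}(q_P\otimes\nu,q^\eta)\le2\,\mathrm{TV}(p\otimes\nu,q^\eta)$. ∎

### B.2 Proof of Theorem 2

Put $\lambda=\sigma_K^2$ and $\tau=\eta^2$. For large $c_0$, both $\tau$ and $\lambda/\tau$ are small, and $\eta^{-2}k\lambda^{1+1/\alpha}\asymp S_K$. We first estimate
$$\Xi^2=\eta^{-2}\sum_j\sum_{i>K}\mathbb E\langle m_\Omega-m_{Q_j},v_{ji}\rangle^2 .$$
By orthogonality of nested conditional means, each summand equals
$$\mathbb E\langle Z,v_i\rangle^2-\mathbb E\langle m-m_\Omega,v_{ji}\rangle^2 .$$
So (6) gives $\Xi^2\le N\eta^{-2}L(\lambda,\tau)$. For a lower bound, keep only the $(n-2)^D\ge3^{-D}N$ interior patches and the indices with $\sigma_i^2\le\lambda/2$. By (6) and Lemma 2,
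$$\Xi^2\ge3^{-D}N\eta^{-2}\Big(\tfrac14L(\lambda/2,\tau)-O(\lambda^{1+1/\alpha})\Big).$$
As $k\ge c_0$, Proposition 1 shows that
$$\Xi^2\asymp NS_K. \tag{8}$$

*Part (a).* Orthogonality also gives the exact identity
$$\Gamma^2=N\sum_{i>K}\frac{x_i^2}{1+x_i}+\Xi^2 .$$
The sum is of order $B_K$, and Theorem 1 applies.

*Part (b).* The upper bound is (7) with $\theta_i=\sigma_i^2$, followed by Proposition 1.

For the lower bound, we show that most of $\Xi^2$ comes from dependence between retained and discarded coefficients. In these two blocks write
$$\eta^{-2}\Sigma=\begin{pmatrix}A&F^\top\\F&H\end{pmatrix},\qquad G=FA^{-1}F^\top,\qquad H=H_0+O .$$
Here $H_0$ is diagonal with entries $1+x_i$, and $O$ has zero diagonal. Both $H$ and the Schur complement $H-G$ are $\succeq I$.

The conditional covariance of $X/\eta$ given $Y$ on $\Omega$ is $I-\eta^2\Sigma^{-1}$. Since $\Xi^2$ is a sum of differences of conditional variances,
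$$\Xi^2=\operatorname{tr}\big[(H-G)^{-1}-H^{-1}\big]+\operatorname{tr}\big[H^{-1}-H_0^{-1}\big].$$
The first trace is $\operatorname{tr}[(H-G)^{-1}GH^{-1}]\le\operatorname{tr}G$. For the second, use
$$H^{-1}-H_0^{-1}=-H_0^{-1}OH_0^{-1}+H_0^{-1}OH^{-1}OH_0^{-1},$$
whose first term is traceless. Thus $\operatorname{tr}G\ge\Xi^2-\|O\|_F^2$.

Regard $P_\perp$ as a projection in $L^2(\mathbb R^D)$. Lemma 3 gives $\|P_\perp CP_\perp\|\lesssim\lambda$. Consequently $\|H\|\lesssim1$, and $\|P_\perp f\|^2\lesssim\lambda\langle f,(C+\lambda)^{-1}f\rangle$ for all $f$. Applying this to $f=(C-\sigma_i^2)v_{ji}$ and using Proposition 1,
$$\|O\|_F^2\lesssim N\eta^{-4}\lambda\,L(\lambda,\lambda)\lesssim NS_K\,(k/K)^{\beta-1}.$$
For large $c_0$, (8) now gives $\operatorname{tr}G\gtrsim NS_K$.

Let $q_\perp$ be the law of $P_\perp Y$, and apply (2) to $\Sigma_1=\operatorname{diag}(A,H)$ and $\Sigma_2=\eta^{-2}\Sigma$. The squared Frobenius norm there is $2\operatorname{tr}(H^{-1}G)\gtrsim NS_K$, so
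$$\mathrm{TV}(q_P\otimes q_\perp,q^\eta)^2\gtrsim\min\{1,NS_K\}.$$
Finally, comparing both marginals gives $\mathrm{TV}(q_P\otimes q_\perp,q^\eta)\le3\,\mathrm{TV}(p\otimes\nu,q^\eta)$ for every product law. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

*Part (a).* By Jensen's inequality, replacing $m_\Omega$ by $m_{Q_j}$ on each patch cannot increase $\Gamma$. The covariance of $m_Q$ has decreasing eigenvalues $w_i$. Ky Fan's principle therefore gives
$$\Gamma^2\ge N\eta^{-2}\sum_{i>K}w_i\asymp NB_K$$
for every basis, and Theorem 1 gives the lower bound.

For the upper bound let $l=\lfloor K^{1/D}\rfloor$, which is at least $\alpha$ for large $c_0$. The first $K$ Legendre products span all polynomials of total degree below $l$. Taylor's theorem and $l!\ge(l/e)^l$ give
$$\sum_{i>K}|\hat u_i(\xi)|^2\le\min\Big\{1,\frac{(\sqrt D|\xi|/2)^{l}}{l!}\Big\}^2\le\min\big\{1,(2\sqrt D|\xi|/l)^{2\alpha}\big\}.$$
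Inserting this in (7) with $\theta_i=0$ yields $\mathrm{TV}^2\lesssim N\eta^{-4}l^{D-2\alpha}\asymp NB_K$.

*Part (b).* Let $(u_i,\theta_i^2)$ be the eigenpairs of $1_QC^21_Q$, so that $\theta_i\asymp i^{-\beta}$, and use these $\theta_i$ in the fill. If $\mu/2<\theta_i\le\mu$, then
$$(\rho-\theta_i)^2\le4\,\frac{(\rho^2-\theta_i^2)^2}{\rho^2+\mu^2}.$$
Apply Proposition 1 to the spectral density $\rho^2$, with $\lambda=\tau=\mu^2$. It gives
$$\sum_{\mu/2<\theta_i\le\mu}\int(\rho-\theta_i)^2|\hat u_i|^2d\xi\lesssim\mu^{2-1/\beta+1/\alpha}.$$
Summing over $\mu=2^{-j}\theta_{K+1}$, $j\ge0$, and using (7), we obtain
$$\mathrm{TV}^2\lesssim N\eta^{-4}K^{1-2\beta-1/D}=NB_KK^{-1/D}.\qquad∎$$

### C.2 Proof of Corollary 1

In a fixed basis, a sampler with white or diagonal fill and $K$ directions is also one with $K+1$ directions. Both errors are therefore nonincreasing in $K$. At $K=\lceil c_0k\rceil$ we have $NB_K\gtrsim1$ and $NS_K\gtrsim1$. For small $\varepsilon_0$, this excludes $K\le\lceil c_0k\rceil$ in the three two-sided entries.

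For larger $K$, Theorems 2 and 3 apply. The quantities $NB_K$, $NS_K$ and $NB_KK^{-1/D}$ equal $\varepsilon^2$ at $K_{\rm bulk}$, $K_{\rm seam}$ and $K_{\rm blur}$ respectively. ∎

## D Auxiliary Lemmas and Proof of Proposition 1

### D.1 Three lemmas

**Lemma 1 (Half a derivative).** *For $h\in H^{a+1}(\mathbb R^D)$ and $0<\lambda\le1$,*
$$\|\Pi_\lambda h\|_Q^2\le4\|R_\lambda h\|_Q^2\lesssim\lambda^{1+1/\alpha}\|h\|_a\|h\|_{a+1}.$$

*Proof.* After multiplying by a fixed cutoff, assume that $h$ is supported in $2Q$. Put $b=\|h\|_a\|h\|_{a+1}$ and take $r,U$ as in (5). Then $\mathcal J(U)\le\mathcal J(h)\le b$.

For $z\in Q$ and $0<\delta\le\frac12$, the map $\Phi_z(x)=(1-\delta)x+\delta z$ sends $Q$ into itself. Composition with $\Phi_z$ changes $L^2$ and $H^a$ norms by a factor $1+O(\delta)$. Differentiating in $\delta$ and using the support of $h$,
$$\|h\circ\Phi_z-h\|_a\lesssim\min\{\|h\|_a,\ \delta\|h\|_{a+1}\}.$$

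Use the competitor $V=U\circ\Phi_z+h-h\circ\Phi_z$, for which $h-V=r\circ\Phi_z$ on $Q$. We have
$$\|r\circ\Phi_z\|_Q^2=(1-\delta)^{-D}\|r\|_Q^2-\|r\circ\Phi_z\|_{Q^c}^2,$$
and $r=0$ on $Q^c$. So (5) becomes
$$\|V-U\|_a^2+\lambda^{-1}\|r\circ\Phi_z-r\|_{\mathbb R^D}^2=\|V\|_a^2-\|U\|_a^2+\frac{(1-\delta)^{-D}-1}{\lambda}\|r\|_Q^2\lesssim\delta b .$$
It follows that $\|U\circ\Phi_z-U\|_a^2\lesssim\delta b$ as well.

Now $f\circ\Phi_z-f\circ\Phi_0=(f(\cdot+\delta z)-f)\circ\Phi_0$, so these bounds pass to translations:
$$\|U(\cdot+y)-U\|_a^2+\lambda^{-1}\|r(\cdot+y)-r\|^2_{\mathbb R^D}\lesssim b|y| .$$
For $|y|_\infty\le\frac14$ take $\delta=2|y|_\infty$ and $z=y/\delta$. For larger $y$ the bound follows from $\mathcal J(U)\le b$.

Since $\hat U=\rho\hat r/\lambda$, averaging over $y\sim\mathcal N(0,\omega^{-2}I)$ gives
$$\int_{|\xi|\ge\omega}(\rho+\lambda)|\hat r|^2d\xi\lesssim\lambda^2b/\omega .$$
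Let $M=\lambda^{-1/\alpha}$. The region $|\xi|\ge M$ contributes $O(\lambda b/M)$ to $\|r\|^2$. A dyadic shell of radius $\omega\in[1,M]$ contributes $O(\lambda^2b\,\omega^{\alpha-1})$. The unit ball contributes $O(\lambda^2b)$, because $\|U\|_a^2\le b$. As $\alpha>1$, the total is $O(\lambda b/M)$. ∎

**Lemma 2 (Distant patches).** *If all neighbours of $Q_j$ lie in $\Omega$, then, uniformly in $\tau,\lambda\in(0,1]$,*
$$\sum_{\sigma_i^2\le\lambda}\mathbb E\langle m-m_\Omega,v_{ji}\rangle^2\lesssim\lambda^{1+1/\alpha}.$$

*Proof.* The gain $g=(1+\tau\langle\xi\rangle^\alpha)^{-1}$ satisfies $|\partial^\gamma g|\le C_\gamma\langle\xi\rangle^{-|\gamma|}$ uniformly in $\tau$. Let $\check g$ be its convolution kernel. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near $0$. Integration by parts shows that $(1-\chi)\check g$ is a Schwartz function, with seminorms bounded uniformly in $\tau$. The same holds for its Fourier transform $\psi$.

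On $Q_j$, the field $(\chi\check g)*Y$ depends only on $Y$ in $\Omega$. Coefficient by coefficient, $m_\Omega$ is the best such approximation to $m$. The sum is therefore at most
$$\int|\psi|^2(\rho+\tau)\|\Pi_\lambda e_\xi\|^2d\xi .$$
By Lemma 1 and (1), $\|\Pi_\lambda e_\xi\|^2\lesssim\lambda^{1+1/\alpha}\langle\xi\rangle^{\alpha+1}$. ∎

**Lemma 3 (Localisation).** *If $f=\sum_jf_j$ with $f_j\in L^2(Q_j)$, then $\langle f,Cf\rangle\lesssim\sum_j\langle f_j,Cf_j\rangle$.*

*Proof.* Multiply the kernel of $C$ by a fixed nonzero smooth $\chi$ supported in the unit ball, with $\hat\chi\ge0$. The resulting operator $C'$ has symbol $\rho*\hat\chi\asymp\rho$, by Peetre's inequality. It couples only adjacent patches, so $\langle f,C'f\rangle\le3^D\sum_j\langle f_j,C'f_j\rangle$. ∎

### D.2 Proof of Proposition 1: upper bound

By definition,
$$L(\lambda,\tau)=\int\frac{\|\Pi_\lambda(\rho(\xi)-T)e_\xi\|^2}{\rho(\xi)+\tau}\,d\xi .$$
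We show that a plane wave fails to be an eigenfunction of $T$ only through boundary terms.

*Decomposition.* Let $\omega\ge1$ be dyadic and $\omega\le\langle\xi\rangle<2\omega$. The points within $1/(4\omega)$ of $\partial Q$ form a layer of volume $O(1/\omega)$. Choose smooth cutoffs $0\le\chi_-\le1_Q\le\chi_+\le1$ that depend only on $\omega$, equal $1_Q$ outside the layer, and satisfy $|\partial^\gamma\chi_\pm|\le C_\gamma\omega^{|\gamma|}$. With $l=\lceil\alpha\rceil$, put
$$y_\xi=\langle\xi\rangle^{-2l}(1-\nabla^2)^l(\chi_-e_\xi),\qquad h_\xi=\chi_+e_\xi-\rho(\xi)^{-1}Cy_\xi .$$
Since $y_\xi$ is supported in $Q$, on $Q$ we have
$$(\rho(\xi)-T)e_\xi=\rho(\xi)h_\xi+T(y_\xi-e_\xi). \tag{9}$$

*First term.* The Fourier transform of $h_\xi$ at $\xi+\zeta$ is
$$(\hat\chi_+-\hat\chi_-)(\zeta)+\Big[1-\big(\langle\xi+\zeta\rangle/\langle\xi\rangle\big)^{2l-\alpha}\Big]\hat\chi_-(\zeta).$$
With $t=|\zeta|/\omega$, the bracket is $O(t(1+t)^{2l})$, and $\langle\xi+\zeta\rangle\le2\omega(1+t)$. For fixed integers $j$, Plancherel's identity gives
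$$\int t^{2j}|\hat\chi_+-\hat\chi_-|^2d\zeta\lesssim\omega^{-1}\ \ (j\ge0),\qquad \int t^{2j}|\hat\chi_-|^2d\zeta\lesssim\omega^{-1}\ \ (j\ge1).$$
Hence $\|h_\xi\|_s^2\lesssim\omega^{2s-1}$ for $s\in\{a,a+1\}$. Lemma 1 then yields
$$\|\Pi_\lambda\rho(\xi)h_\xi\|^2\lesssim\rho(\xi)\lambda^{1+1/\alpha}.$$
The contribution to $L$ is $O(\lambda^{1+1/\alpha}\int g)=O(\tau^{-1/\beta}\lambda^{1+1/\alpha})$.

*Second term.* By Leibniz's rule, on $Q$,
$$y_\xi-e_\xi=e_\xi\sum_{|\gamma|\le2l}c_\gamma(\xi)\psi_\gamma ,$$
where $|c_\gamma|\lesssim1$, $\psi_0=\chi_--1_Q$, and $\psi_\gamma=\omega^{-|\gamma|}\partial^\gamma\chi_-$ for $\gamma\ne0$. Each $\psi_\gamma$ is bounded, supported in the layer and independent of $\xi$ within the shell.

For $\omega\le M=\lambda^{-1/\alpha}$,
$$\|\Pi_\lambda T(y_\xi-e_\xi)\|^2\lesssim\lambda^2/\omega\lesssim\rho(\xi)\lambda^{1+1/\alpha},$$
and we conclude as for the first term. For $\omega>M$, Plancherel's identity and (4) give
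$$\int\|\Pi_\lambda T(\psi_\gamma e_\xi)\|^2d\xi=\sum_{\sigma_i^2\le\lambda}\sigma_i^4\|\psi_\gamma v_i\|^2\lesssim\lambda^{2-1/\beta}/\omega .$$
These shells together contribute $O(\tau^{-1}\lambda^{2-1/\beta+1/\alpha})$. This is $O(\tau^{-1/\beta}\lambda^{1+1/\alpha})$ because $\lambda\le\tau$ and $\beta>1$. ∎

### D.3 Proof of Proposition 1: lower bound

We show that $R_\lambda Z$ has large boundary values. The upper bound then forces them to come from eigenvalues near $\lambda$. Throughout, $k=\tau^{-1/\beta}$.

By (1), $\mathbb E\|m\|^2_{H^a(Q)}\lesssim\int w\langle\xi\rangle^\alpha d\xi<\infty$. Also $\mathbb E\|m_Q\|^2_{H^a(Q)}=\sum_iw_i/\sigma_i^2<\infty$. The expansions below therefore converge uniformly on $Q$, almost surely.

*Step 1: boundary values of plane waves.* Let $J(\xi)=\langle e_\xi,(T+\lambda)^{-1}e_\xi\rangle$. For fixed $\lambda$, it is smooth and bounded, with bounded gradient. Moreover,
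$$(\rho(\xi)+\lambda)^{-1}\lesssim J(\xi)\lesssim\rho(\xi)^{-1}. \tag{10}$$
For the upper bound, use $V=\chi e_\xi$ in (5), with $\chi=1$ on $Q$, and apply (1). For the lower bound, use $J(\xi)\ge|\langle e_\xi,f\rangle|^2/\langle f,(T+\lambda)f\rangle$, where $f=\chi e_\xi$ and $\chi\ge0$ is a bump inside $Q$. Then apply (1) with $s=-a$.

Let $U$ be the minimiser in (5) for $h=e_\xi$. For $t\ge1$ we have $\|U(t\,\cdot)\|_a^2\le t^{\alpha-D}\|U\|_a^2$. Taking $U(t\,\cdot)$ as a competitor for $e_{t\xi}$ gives
$$J(t\xi)\le t^{\alpha-D}\Big(J(\xi)+\lambda^{-1}\|e_\xi-U\|^2_{tQ\setminus Q}\Big),$$
with equality at $t=1$. The function $e_\xi-U$ is continuous and equals $R_\lambda e_\xi$ on $Q$. Taking right derivatives at $t=1$,
$$\|R_\lambda e_\xi\|_{\partial Q}^2\ge2\lambda\big(\xi\cdot\nabla J-(\alpha-D)J\big).$$

*Step 2: boundary values of the denoised field.* Integrate this inequality against $w$, and then integrate by parts. This is justified because $w\le\tau^{-1}\langle\xi\rangle^{-2\alpha}$ and $2\alpha>D+1$. Using
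$$\xi\cdot\nabla w=-\alpha w\,(2-g)\,(1-\langle\xi\rangle^{-2}),$$
we obtain
$$\mathbb E\|R_\lambda m\|_{\partial Q}^2\ge2\lambda\int J\,(-\alpha w-\xi\cdot\nabla w)\,d\xi\ge2\alpha\lambda\int Jw\,\big(1-g-2\langle\xi\rangle^{-2}\big)\,d\xi .$$
By (10), $Jw(1-g)\gtrsim1$ on $\{\tau\le\rho\le2\tau\}$, a set of volume of order $k$ for small $\tau$. By (10) again, for every $\omega\ge1$,
$$\int Jw\langle\xi\rangle^{-2}d\xi\lesssim\int g\langle\xi\rangle^{-2}d\xi\lesssim\omega^D+k/\omega^2 .$$
Choosing $\omega=k^{1/(D+2)}$ makes this $o(k)$. Hence $\mathbb E\|R_\lambda m\|^2_{\partial Q}\gtrsim k\lambda$ for small $\tau$.

*Step 3: removing the patch's own contribution.* By (4),
$$\mathbb E\|R_\lambda m_Q\|_{\partial Q}^2\le\tau^{-1}\sum_i\min\{\lambda,\sigma_i^2\}^2\|v_i\|_{\partial Q}^2\lesssim k\lambda\,(\lambda/\tau)^{1-1/\beta}.$$
Since $Z$ and $m_Q$ are independent, for small $\lambda/\tau$ we get
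$$\mathbb E\|R_\lambda Z\|^2_{\partial Q}\gtrsim k\lambda. \tag{11}$$

*Step 4: locating the energy.* For dyadic $\mu\le1$, put
$$z(\mu)=\sum_{\mu/2<\sigma_i^2\le\mu}\mathbb E\langle Z,v_i\rangle^2 .$$
By (6), $z(\mu)\le L(\mu,\tau)$. If $\mu>\tau$, then $\ell_i(\tau)\le(\mu/\tau)\ell_i(\mu)$, so (6) also gives $z(\mu)\le4L(\mu,\mu)$. The upper bound of Proposition 1 thus yields
$$z(\mu)\lesssim k\mu^{1+1/\alpha}\qquad\text{for every dyadic }\mu\le1 .$$

By (11), Minkowski's inequality and (3),
$$\sqrt{k\lambda}\lesssim\sum_\mu\min\{1,\lambda/\mu\}\,\mu^{-1/(2\alpha)}\sqrt{z(\mu)} .$$
Each summand is $O\big(\sqrt{k\lambda}\,\min\{\mu/\lambda,\lambda/\mu\}^{1/2}\big)$. For a large constant $c_1=c_1(D,\beta)$, the terms outside $[\lambda/c_1,c_1\lambda]$ can therefore be absorbed into the left side. Only boundedly many terms remain, so one of them has $z(\mu)\gtrsim k\lambda^{1+1/\alpha}$.

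It follows that $L(c_1\lambda,\tau)\gtrsim k\lambda^{1+1/\alpha}$. Replacing $\lambda$ by $\lambda/c_1$ completes the proof. ∎
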